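# The Price of a Secret: Monitoring Online Cheaters and Rings with Limited Randomness

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the monitoring problem of Inovan and Telatar, a well-informed cheater hides for $n$ rounds among $e^{nK}$ regular players. They asked what it can earn if it must play online with limited randomness. We answer this as the one-member case of a theorem on rings of cheaters. A fixed number of cheaters, who do not communicate, share random seeds, conditionally independent tips and each other's identities in an arbitrary pattern. They lose their reward if any of them is named. For finite memoryless models with nonnegative rewards and regular play of full support, we give a single-letter formula for the maximin reward, with a strong converse, at every $K>0$ with at most one exception. By this formula, a ring is safe when no set of its secrets unlocks more evidence than it costs to guess. Online policies attain the formula. For a lone cheater, limited randomness adds one linear constraint, and a more accurate tip can lower the reward to zero.**

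***Index Terms*—Monitoring Problem, Resolvability, Shared Randomness, Online Policy, Strong Converse.**

## I. Monitoring Problem

Consider $M+L$ players who act for $n$ rounds in an environment $\underline X=(X_1,\dots,X_n)$, drawn i.i.d. from $V_X$. A monitor sees $\underline X$ and a noisy record $\underline{\tilde Y}[m]$ of the actions of each player $m$. All alphabets are finite, logarithms are natural, and $[k]=\{1,\dots,k\}$.

Of these players, $M$ are regular. Given $\underline X$, their records are independent of each other and of everything else, each with law $\prod_i Q(\tilde y_i|X_i)$. In the notation of [1], $Q=V_{\tilde Y^{(r)}|X}$. We assume that all entries of $Q$ are positive.

The other $L$ players form a *ring* of cheaters. Their positions $H_1,\dots,H_L$ are distinct, uniformly random and independent of the environment. Cheater $j$ takes actions $\underline Y_j$. Its record $\underline{\tilde Y}_j=\underline{\tilde Y}[H_j]$ comes from its own copy of a memoryless channel $W=V_{\tilde Y|Y}$.

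The ring has $d\ge L$ *secrets*. Secret $e$ is a pair $\sigma_e=(S_e,\underline Z_e)$, made of a *seed* and a *tip*.

- For $e\le L$, the seed is the position $H_e$ and the tip is constant.
- For $e>L$, the seed is uniform on $N_e=\lceil e^{n\rho_e}\rceil$ values, where $\rho_e\ge0$. The tip is the output of a memoryless channel $V_e$ with input $\underline X$. These seeds and channels are independent of each other and of the positions, and the seeds are independent of $\underline X$.

Cheater $j$ knows the secrets in a prescribed set $A_j\subseteq[d]$ and nothing else. An *offline policy* $f$ gives each $\underline Y_j$ as a deterministic function of $(\sigma_e)_{e\in A_j}$. The policy is *online* if actions in round $i$ do not depend on later tips.

The ring earns $R(\underline X,\underline Y)=\sum_iR(X_i,Y_{1,i},\dots,Y_{L,i})$, where $0\le R\le R_{\max}$ in each round. The monitor names one player $\hat H$. If that player is a cheater, the ring gets nothing.

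**Definition 1.** *The normalized maximin rewards $R_n^{\rm on}$ and $R_n^{\rm off}$ are*

$$\frac1n\max_f\min_{\hat H}\mathbb E\big[\mathbb 1\{\hat H\notin\{H_1,\dots,H_L\}\}\,R(\underline X,\underline Y)\big],\tag{1}$$

*with $f$ ranging over online and offline policies respectively.*

Thus the monitor knows the policy but not the secrets. A hidden random choice of policy would itself be a seed, and must be counted as one. We let $n\to\infty$ with $M\to\infty$ and $\frac1n\log M\to K$, keeping everything else fixed.

The problem solved in [1] has one offline cheater with an unlimited seed. The present model also covers:

- traders who receive overlapping sets of leaks;
- one intruder who operates several accounts;
- colluding players, only some of whom have agreed on keys or know each other.

Under the assumptions above, our contributions are the following.

- Theorem 1 gives the common limit of $R_n^{\rm on}$ and $R_n^{\rm off}$ in single-letter form, for every sharing pattern $(A_j)$ and all $K>0$ but at most one. Finite linear programs approximate it (Proposition 1).
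- Corollary 1 answers the question on online policies and limited randomness raised in [1, Sec. VI]. Corollary 2 shows that a tip shared by a large ring is worth little more to each member than a tip that the monitor also sees.
- The main steps are Propositions 2, 3 and 5. Proposition 2 turns tip noise into randomness online. Proposition 3 gives the monitor's rule. Proposition 5 extracts a one-round description from any policy that escapes with non-vanishing probability.

## II. Related Works

Inovan and Telatar [1] proved that a lone offline cheater with unlimited randomness is limited only by $D(V_{X,\tilde Y^{(c)}}\|V_{X,\tilde Y^{(r)}})\le K$. They suggested that the online problem with limited randomness is connected to resolvability. We know of no earlier solution of that problem, or of the problem for rings.

The randomness needed to imitate a given law is the subject of common information and resolvability [2]–[5]. The closest multi-terminal result is that of Kurri, Prabhakaran and Sarwate [6], whose oblivious-coordinator model lets processors see arbitrary subsets of independent seeds. We borrow from [4], [6] the use of one auxiliary variable per source and one constraint per subset. In repeated games, a causally observed source is worth its entropy [7], or its conditional entropy when it leaks to the opponent [8]. None of these models has a crowd. In ours, a tip must guide the actions and also randomize them, and the positions are both the monitor's target and a source of randomness.

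The role of subsets resembles that of the densest subgraph in planted recovery [9]. Our achievability proof uses the planting argument from that literature, together with conditioning on one path of a random tree, as in [10].

Since (1) credits a policy that escapes only occasionally, we need a strong converse. Conditioning on escape destroys the independence of the secrets. For multiple-access channels this difficulty is met by wringing [11]. We use instead the box argument of Erdős [12]. We also need a frequency version of multiplayer parallel repetition, which we prove by adapting Verbitsky's use [13] of the density Hales–Jewett theorem [14]. We claim no novelty for that tool; see [15] for recent quantitative progress on parallel repetition.

## III. One Round Case

We first define the one-round problem that gives the limit. Let $(X,Z_1,\dots,Z_d)$ have law $V_X\prod_eV_e$.

**Definition 2.** *A* plan *consists of finite random variables $\Theta,U_1,\dots,U_d$, independent of each other and of $(X,Z_1,\dots,Z_d)$, and of actions*

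$$Y_j=g_j\big(\Theta,(Z_e,U_e)_{e\in A_j}\big),\qquad j\in[L].$$

*The records $\tilde Y_j$ are obtained by independent uses of $W$.*

Here $\Theta$ is a schedule known to everyone, and $U_e$ is randomness known to the holders of secret $e$. For $T\subseteq[d]$, we always write $J=T\cap[L]$ for the cheaters whose positions lie in $T$. Applied to tuples or sequences, $Q$, $W$ and $V_e$ denote the corresponding products. Entropy is denoted by $\mathbb H$.

**Definition 3.** *The* evidence *unlocked by $T$ and the* price *of $T$ are*

$$D_T=\mathbb E\log\frac{P(\tilde Y_J\mid X,\Theta,Z_T,U_T)}{Q(\tilde Y_J|X)},\qquad h(T)=|J|K+\sum_{e\in T\setminus J}\big(\rho_e+\mathbb H(Z_e|X)\big).$$

*A plan is* $K$-safe *if*

$$D_T\le h(T)\quad\text{for every }T\subseteq[d].\tag{2}$$

*Let $\Phi(K)$ be the supremum of $\mathbb E R(X,Y)$ over $K$-safe plans, or $0$ if there are none. Let $K_0$ be the infimum of those $K\ge 0$ for which a $K$-safe plan exists.*

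Informally, the monitor can try all $e^{nh(T)}$ plausible values of the secrets in $T$. The correct guess gives a likelihood ratio near $e^{nD_T}$, which stands out from the false guesses when (2) fails.

If $J=\varnothing$, then $D_T=0$. Every other constraint contains $K$ at least once. Hence *a plan that violates (2) by at most $\epsilon$ is $(K+\epsilon)$-safe*. In particular, $K_0$ is finite.

Let $\Phi_k$ be defined like $\Phi$, but with every $U_e$ uniform on $[k]$. Put $\gamma_k=d\,|\tilde{\mathcal Y}|^L/k$.

**Proposition 1.** *The function $\Phi$ is zero on $[0,K_0)$, and nondecreasing and concave on $(K_0,\infty)$. It is therefore continuous except possibly at $K_0$. Each $\Phi_k(K)$ is given by a finite linear program, and*

$$\Phi_k(K)\le\Phi(K)\le\Phi_k(K+\gamma_k).$$

*Proof.* See appendix A. □

## IV. Memoryless Play with Limited Randomness

Playing a plan independently in every round may require far more randomness than the seeds contain. We replace each $U_e$ by a fixed function of the seed $S_e$ and of the tips received so far.

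**Proposition 2.** *If a plan is $K'$-safe for some $K'<K$, then $\liminf_nR_n^{\rm on}\ge\mathbb ER(X,Y)$.*

*Proof.* See appendix B. □

We turn to the monitor. Fix an offline policy and $\epsilon>0$. Let $P^*$ be the law of the environment and of the ring's secrets, actions and records when the positions are drawn independently and uniformly from $[M+L]$. The policy is extended arbitrarily to repeated positions. The true law is $P^*$ conditioned on distinct positions, so the two differ by at most $L^2/M$ in total variation.

Call the ring *inconspicuous* if

$$P^*(\underline{\tilde Y}_J\mid\underline X,H_J)\le e^{n|J|(K+\epsilon)}\,Q(\underline{\tilde Y}_J|\underline X)\quad\text{for all }J\subseteq[L].\tag{3}$$

**Proposition 3.** *For every offline policy there is a decision rule under which the probability that the ring escapes while (3) fails is $o(1)$, uniformly over policies.*

*Proof.* See appendix C. □

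It remains to show that an inconspicuous ring can do no better than a safe plan. We need one tool.

Let $\omega_1,\dots,\omega_n$ be i.i.d. with law $\mu$ on a finite set $\Omega$. There are finitely many responders. Responder $p$ sees $(\nu_p(\omega_1),\dots,\nu_p(\omega_n))$, for a fixed map $\nu_p$, and computes from it $n$ answers in a fixed finite alphabet. Let $\tau_i$ be the tuple of all answers for round $i$. Call a law *local* if it is the law of

$$\big(\omega,\,(g_p(\Theta,\nu_p(\omega)))_p\big)$$

for some functions $g_p$, with $\omega\sim\mu$ and $\Theta$ finite and independent of $\omega$.

**Proposition 4.** *The $\ell_1$ distance from the joint type of $(\underline\omega,\underline\tau)$ to the set of local laws tends to zero in probability, uniformly over the responders' strategies.*

*Proof.* See appendix D. □

**Proposition 5.** *Fix $\epsilon,\eta>0$ and $v\ge0$. Suppose that for infinitely many $n$ some offline policy satisfies*

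$$P^*\big(\text{(3) holds and }R(\underline X,\underline Y)\ge nv\big)\ge\eta .$$

*Then there is a $(K+(L+5)\epsilon)$-safe plan with $\mathbb ER(X,Y)\ge v-\epsilon$.*

*Proof.* See appendix E. □

The proof avoids conditioning on success. It draws $k$ copies of each secret and runs the policy on all $k^d$ combinations. With probability bounded away from zero, every run succeeds. The indices of the copies are exactly independent, and they become the variables $U_e$.

**Theorem 1.** *In the model of Section I, if $K>0$ and $K\ne K_0$, then*

$$\lim_{n\to\infty}R_n^{\rm on}=\lim_{n\to\infty}R_n^{\rm off}=\Phi(K).\tag{4}$$

*For such $K$, any $v>\Phi(K)$ and any sequence of offline policies, the monitor can make the probability of escape with reward at least $nv$ tend to zero. If $K<K_0$, it can name a cheater with probability tending to one.*

*For every $K\ge0$, including $K_0$, we have $\limsup_nR_n^{\rm off}\le\Phi(K+)$.*

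*Proof.* Let $v>\Phi(K+)$, and choose $\epsilon$ with $\Phi(K+(L+5)\epsilon)<v-\epsilon$. By Proposition 5, the probability that (3) holds with reward at least $nv$ tends to zero, uniformly over policies. By Proposition 3, so does the probability of escape with such a reward. Thus $R_n^{\rm off}\le v+o(1)$.

If $K<K_0$, use the same argument with $v=0$ and $K+(L+5)\epsilon<K_0$. No plan is safe at that rate, so the probability of escape tends to zero.

For $K>0$, Proposition 2 and $R\ge0$ give $\liminf R_n^{\rm on}\ge\Phi(K-)$. Since $R_n^{\rm on}\le R_n^{\rm off}$, the continuity in Proposition 1 completes the proof. □

For the problem posed in [1], the auxiliary variables disappear. Below, a maximum over an empty set is $0$.

**Corollary 1.** *For a lone cheater with one tip $Z$ and a seed of rate $\rho$, $\Phi(K)$ is the maximum of $\mathbb ER(X,Y)$ over kernels $P_{Y|Z}$ such that*

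$$D(V_{X,\tilde Y^{(c)}}\|V_{X,\tilde Y^{(r)}})\le K,\tag{5}$$

$$\mathbb E\,D\big(W(\cdot|Y)\,\|\,Q(\cdot|X)\big)\le K+\rho+\mathbb H(Z|X).\tag{6}$$

*Here $V_{X,\tilde Y^{(c)}}$ is the law of $(X,\tilde Y)$ induced by the kernel, and $V_{X,\tilde Y^{(r)}}=V_XQ$.*

*Equation (4) also holds at $K=0$, however slowly $M\to\infty$, provided some kernel satisfies (5) and satisfies (6) strictly at $K=0$.*

*Proof.* See appendix F. □

Constraint (5) is the one found in [1]. Constraint (6) is linear in the kernel. In it, the crowd, the seed and the noise in the tip substitute for one another nat for nat. Its left side equals that of (5) plus $I(Y;\tilde Y|X)$, so it is redundant when $\rho\ge\log|\mathcal Y|$.

Now let $L$ cheaters share a tip. Suppose that the secrets, apart from positions, are one seedless tip $Z$ known to all, and $L$ seeds of rate $\rho$ with constant tips. The $j$-th seed is known at least to cheater $j$. The reward is $\frac1L\sum_jR(X,Y_j)$. Let $\Psi(K)$ be the maximum of $\mathbb ER(X,Y)$ over kernels $P_{Y|Z}$ such that

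$$\mathbb E\log\frac{P(\tilde Y|Z)}{Q(\tilde Y|X)}\le K,\qquad \mathbb E\,D\big(W(\cdot|Y)\|Q(\cdot|X)\big)\le K+\rho.\tag{7}$$

This is the formula of Corollary 1 for a lone cheater whose tip is shown to the monitor.

**Corollary 2.** *For this ring, however the seeds and positions are otherwise shared,*

$$\Psi(K)\le\Phi(K)\le\Psi\big(K+\mathbb H(Z|X)/L\big).$$

*Proof.* See appendix F. □

## V. A Coin Guessing Game

We return to the example of [1]. The $X_i$ are fair bits, and a correct guess earns $1$. Regular players report what they see through a $BSC(p_r)$. The tip comes through a $BSC(p_c)$, with $0<p_c<p_r<1/2$. The channel $W$ is a $BSC(p_m)$, with $p_m<1/2$.

Write $*$ for binary convolution, $h_2$ and $d_2$ for binary entropy and divergence, and $q=p_r*p_m$. Take $0<K<d_2(p_c*p_m\|q)$, and define $\alpha^*\in(p_c,p_r)$ by $d_2(\alpha^**p_m\|q)=K$. With unlimited randomness, the normalized reward is $1-\alpha^*$.

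*A lone cheater.* By symmetry and convexity, it suffices to consider kernels for which $X\to Y$ is a $BSC(\alpha)$. Constraint (5) forces $\alpha\ge\alpha^*$. The left side of (6) is

$$(1-\alpha)\,d_2(p_m\|q)+\alpha\,d_2(1-p_m\|q),$$

which increases with $\alpha$. So if any $\alpha$ is feasible, $\alpha^*$ is. With

$$\rho^*=h_2(\alpha^**p_m)-h_2(p_m)-h_2(p_c),$$

the limiting reward is $1-\alpha^*$ when $\rho>\rho^*$, and $0$ when $\rho<\rho^*$. A cheater who is short of randomness cannot save itself by cheating less.

For instance, take $p_r=0.2$, $p_m=0.1$ and $K=d_2(0.22\|0.26)\approx0.0043$, so that $\alpha^*=0.15$.

| Tip error $p_c$ | $\rho^*$ | Reward with no seed |
|---|---|---|
| $0.10$ | $-0.123$ | $0.85$ |
| $0.01$ | $0.146$ | $0$ |

The better informed cheater can flip a fixed set of guesses and obtain an acceptable joint type. The rule of Proposition 3 still catches it, because its errors are too predictable.

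*A ring.* Let $L$ cheaters share the tip and a seed of rate at least $L\log2$, and average their rewards. We claim that $\Phi(K)=1-\alpha^*$ if and only if

$$\Big(\frac{1-\alpha^*}{\alpha^*}\Big)^L\le\frac{1-p_c}{p_c},\tag{8}$$

and that $\Phi(K)$ is smaller otherwise.

With such a seed, (2) reduces to $D(P_{X,\tilde Y_J}\|V_XQ^{\otimes J})\le|J|K$ for all $J$, over a compact set of kernels from $Z$ to $(Y_1,\dots,Y_L)$. The singleton constraints limit each cheater to $1-\alpha^*$. By strict convexity, equality requires $X\to Y_j$ to be a $BSC(\alpha^*)$.

In that case, the remaining constraints hold exactly when the records are independent given $X$. Since $W$ is invertible, this means that the actions are independent given $X$. So $L$ independent copies of a $BSC(\alpha^*)$ must be a degraded version of the $BSC(p_c)$. Solving for the degrading kernel, we find that it is nonnegative exactly when no likelihood ratio exceeds $(1-p_c)/p_c$. This is (8).

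With $p_c=0.01$ and $\alpha^*=0.15$, two cheaters can use the tip at no loss, but three cannot.

## VI. Conclusion

For the rings considered here, the single family of inequalities (2) decides what can be earned without being named. At first order, seeing the tips in advance adds nothing. The noise in a tip, like a seed or a position, protects the cheaters to the extent that it is costly to guess.

Theorem 1 leaves the limit open at $K=K_0$, and our converse gives no useful rate of convergence. The theorem does not cover distinct tips that remain dependent given $X$, or rings that grow with $n$. Nor does it cover cheaters who watch each other's records, which they could use to agree on new keys.

## Appendix

### A. Proof of Proposition 1

Raising $K$ relaxes (2), so $\Phi$ is nondecreasing. To mix two plans, let each $U_e$ be the pair of their variables, and let $\Theta$ contain both schedules and a coin that selects the plan. The reward and each $D_T$ are then averaged. Since $h(T)$ is affine in $K$, concavity follows.

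When the $U_e$ are uniform on $[k]$, each value of $\Theta$ selects one of finitely many tuples of functions. The reward and each $D_T$ are linear in the law of this tuple. This gives the linear program, and clearly $\Phi_k\le\Phi$.

For the upper bound, take any plan. Append to $\Theta$ independent samples $u_e^1,\dots,u_e^k$ of each $U_e$. Let $U'_e$ be uniform on $[k]$, and play the old plan with $U_e=u_e^{U'_e}$. The reward is unchanged.

Fix $T$, and condition on $X,Z_T,U_T$ and the old $\Theta$. Let $p$ be the old conditional law of $\tilde Y_J$. The new conditional law $\hat p$ is an average of random laws, each with mean $p$, indexed by $b\in[k]^{[d]\setminus T}$. Two of them are independent unless their indices agree in some coordinate. This happens for a fraction at most $d/k$ of the pairs, and then their covariance at $\tilde y$ is at most $p(\tilde y)$. So $D_T$ increases by

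$$\mathbb E\,D(\hat p\|p)\le\mathbb E\sum_{\tilde y:\,p(\tilde y)>0}\frac{\operatorname{Var}\hat p(\tilde y)}{p(\tilde y)}\le\gamma_k .$$

A $K$-safe plan thus becomes a $(K+\gamma_k)$-safe plan of the required form.

### B. Proof of Proposition 2

*The policy.* Draw $\Theta_1,\dots,\Theta_n$ i.i.d. as $\Theta$. For each $e$, each seed value $s$ and each tip string $z^i$ of length $1\le i\le n$, draw an independent label $u_e(s,z^i)$ distributed as $U_e$. These draws form a code, known to the monitor. In round $i$ the ring plays the plan with

$$U_{e,i}=u_e(S_e,Z_{e,1},\dots,Z_{e,i}).$$

Each code gives an online policy. Averaged over codes, the rounds are i.i.d. with the law of the plan.

*Bounding detection.* Generate the positions by choosing uniformly random disjoint groups $G_1,\dots,G_L$ of size $\lfloor(M+L)/L\rfloor$, and then independent uniform $H_j\in G_j$. This gives the correct law. Reveal the groups to the monitor, and put $N_j=|G_j|$.

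For a candidate value $\sigma=(s_e,\underline z_e)_e$ of the secrets, with $s_j\in G_j$, let

$$\lambda(\sigma)=\prod_{e\le d}\frac{V_e(\underline z_e|\underline X)}{N_e}\prod_{j\le L}\frac{W(\underline{\tilde Y}[s_j]\mid\underline y_j(\sigma))}{Q(\underline{\tilde Y}[s_j]\mid\underline X)},\qquad\Lambda=\sum_\sigma\lambda(\sigma).$$

Given the code and the groups, $\Lambda$ is the likelihood ratio of the monitor's data against the law under which all players are regular. Hence $\Pr(\Lambda\le\beta)\le\beta$ for every $\beta>0$. The posterior probability of $\sigma$ is $\lambda(\sigma)/\Lambda$.

Let $\pi_j$ be the posterior law of $H_j$. Let $\Lambda'$ be the sum of $\lambda(\sigma)$ over candidates with $s_j=H_j$ for at least one $j$. For every decision rule,

$$\Pr(\hat H=H_j)^2\le\mathbb E\max_m\pi_j(m)^2\le\mathbb E\sum_m\pi_j(m)^2=\mathbb E\,\pi_j(H_j)\le\mathbb E\frac{\Lambda'}{\Lambda}.$$

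Let $\mathcal G$ be generated by the groups, $\underline\Theta$, $\underline X$, the true secrets, the labels $U_{e,i}$ actually used, and the ring's records. If $\Xi\ge\mathbb E[\Lambda'|\mathcal G]$, then Jensen's inequality gives

$$\Pr(\hat H=H_j)^2\le\beta+\mathbb E\min\{1,\Xi/\beta\}.\tag{9}$$

It suffices to find such a $\Xi$ that tends to zero in probability.

*Candidates that overlap the truth.* For a candidate $\sigma$, let $B=\{e:s_e=S_e\}$ and $J=B\cap[L]$. For $e\in B$, let $t_e$ be the length of the longest common prefix of $\underline z_e$ and $\underline Z_e$. Put $T_i=\{e\in B:t_e\ge i\}$. Positions have constant tips, so $T_i\cap[L]=J$ for every $i$.

Condition on $\mathcal G$. The players $s_j$ with $j\notin J$ are distinct and regular, so their factors in $\lambda(\sigma)$ average to $1$. In round $i$, the candidate has the true tip and label for each $e\in T_i$. All its other labels are independent of each other and of $\mathcal G$.

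Now sum over candidates with given $B$ and $t=(t_e)$. The sum over $s_e$, for $e\notin B$, has at most $N_e$ terms. After averaging over the labels, we enlarge the sum by letting $z_{e,i}$ range freely for $e\notin T_i$. Since tips are conditionally independent given $X$, we may therefore take

$$\Xi=\sum_{B:\,J\ne\varnothing}\ \sum_t\ \prod_{e\in B}N_e^{-1}\prod_{i=1}^n\varphi_{T_i,i},\tag{10}$$

where $\varphi_{T,i}$ is the value in round $i$ of

$$\varphi_T=\frac{P(\tilde Y_J\mid X,\Theta,Z_T,U_T)}{Q(\tilde Y_J|X)}\prod_{e\in T}V_e(Z_e|X).$$

For $J\subseteq T\subseteq B$, safety of the plan gives

$$\mathbb E\log\varphi_T=D_T-\sum_{e\in T}\mathbb H(Z_e|X)\le|J|K'+\sum_{e\in B\setminus J}\rho_e .$$

For each $T$, the variables $\log\varphi_{T,i}$ are bounded and i.i.d. By Kolmogorov's maximal inequality, with probability tending to one, all their sums over intervals are within $n^{2/3}$ of their means. The sets $T_i$ decrease, so they are constant on at most $d+1$ intervals. Also,

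$$\sum_{e\in B}\log N_e\ge n\Big(|J|K+\sum_{e\in B\setminus J}\rho_e\Big)-o(n).$$

On that event, each of the at most $(n+2)^d$ terms of (10) is at most $e^{-n(K-K')+o(n)}$. Thus $\Xi\to0$ in probability.

By (9), the probability of detection, averaged over codes, tends to zero even when the monitor uses its best rule for each code. The average normalized payoff is at least $\mathbb ER(X,Y)-o(1)$, and some code does at least as well as the average.

### C. Proof of Proposition 3

A *list* is a set $J\subseteq[L]$ together with distinct players $m_J=(m_j)_{j\in J}$. Put

$$\ell(m_J)=\frac{P^*\big(\underline{\tilde Y}_J=\underline{\tilde y}[m_J]\ \big|\ \underline X,\,H_J=m_J\big)}{Q(\underline{\tilde y}[m_J]\mid\underline X)},$$

where $\underline{\tilde y}[m_J]$ are the observed records of these players. The *score* of the list is $e^{-n|J|(K+\epsilon)}\ell(m_J)$, and the empty list scores $1$. The monitor chooses a list of highest score and names any player on it. If the list is empty, it names an arbitrary player.

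Condition on $\underline X$, the true positions and the ring's records. Fix disjoint sets $J_1,J_2$ with $J_2\ne\varnothing$, and a list $m_{J_1}$ of cheaters, not necessarily in their true roles. For a list $m_{J_2}$ of regular players, averaging over their records gives

$$\mathbb E\,\ell(m_{J_1\cup J_2})=\frac{P^*\big(\underline{\tilde Y}_{J_1}=\underline{\tilde y}[m_{J_1}]\ \big|\ \underline X,\,H_{J_1\cup J_2}=m_{J_1\cup J_2}\big)}{Q(\underline{\tilde y}[m_{J_1}]\mid\underline X)}.$$

Positions are independent and uniform under $P^*$. So the sum of these expectations over $m_{J_2}$ is at most $(M+L)^{|J_2|}\ell(m_{J_1})$.

If $\ell(m_{J_1})=0$, all these extensions score zero. Otherwise, by Markov's inequality, all of them score strictly less than $m_{J_1}$, except with probability

$$\big((M+L)e^{-n(K+\epsilon)}\big)^{|J_2|}=o(1).$$

The number of choices of $(J_1,J_2,m_{J_1})$ depends only on $L$. Thus, with probability $1-o(1)$, no list of highest score contains a regular player. If (3) fails, some list scores more than $1$. The chosen list is then nonempty, and a cheater is named.

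### D. Proof of Proposition 4

We use the density Hales–Jewett theorem [14]: *for every finite $\Omega$ and $\alpha>0$ there is an $N$ such that every subset of $\Omega^N$ with at least $\alpha|\Omega|^N$ elements contains a line.* A line is a family of words $c(b)$, $b\in\Omega$, that equal $b$ on a common nonempty set of coordinates and do not depend on $b$ elsewhere.

We may assume that $\mu$ has full support. Suppose the proposition fails. Then for some $\delta>0$ and infinitely many $n$ there are strategies for which the distance exceeds $3\delta$ with probability bounded away from zero.

For $w\in\Omega^n$, let $\kappa_w(\cdot|b)$ be the empirical law of the answer tuples in the rounds where $w_i=b$. Partition the set of all kernels into finitely many cells of diameter at most $\delta$ in $\max_b\|\cdot\|_1$. The law of large numbers and the pigeonhole principle give a constant $\alpha>0$ and, for infinitely many $n$, a set $F\subseteq\Omega^n$ with $\mu^n(F)\ge3\alpha$ such that:

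- every $w\in F$ contains all symbols and has type within $\delta$ of $\mu$;
- the kernels $\kappa_w$, $w\in F$, lie in one cell;
- every $w\in F$ gives a joint type at distance more than $3\delta$ from the local laws.

Take $N$ from the theorem. Let $\mathcal T$ be the set of answer tuples, and choose an integer $r\ge N|\mathcal T|/(\alpha\delta^2)$. Neither $N$ nor $r$ depends on $n$.

Draw $w\sim\mu^n$ and, independently, uniformly random disjoint sets $I_1,\dots,I_N\subseteq[n]$ of size $r$. For $c\in\Omega^N$, obtain $w^c$ from $w$ by writing $c_l$ throughout $I_l$, for each $l$.

Fix $c$. The density of $w^c$ relative to $\mu^n$, at a word $w'$, is

$$\Pr\big(w'_i=c_l\text{ for all }l\text{ and all }i\in I_l\big)\Big/\prod_l\mu(c_l)^r.$$

This tends to $1$ as $n\to\infty$ and the type of $w'$ tends to $\mu$. So the law of $w^c$ approaches $\mu^n$ in total variation, and $\Pr(w^c\in F)\ge2\alpha$ for large $n$.

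Given $w^c$, each $I_l$ is a uniform $r$-subset of the rounds with symbol $c_l$. The empirical law of the answers on $I_l$ therefore has mean squared $\ell_1$ distance at most $|\mathcal T|/r$ from $\kappa_{w^c}(\cdot|c_l)$. Call $c$ *good* if $w^c\in F$ and this distance is at most $\delta$ for every $l$. By Markov's inequality and the choice of $r$, each $c$ is good with probability at least $\alpha$.

Hence some realization of $(w,I_1,\dots,I_N)$ has at least $\alpha|\Omega|^N$ good words. It then has a line $c(b)$ of good words. Let $l$ be a coordinate with $c_l(b)=b$ for all $b$.

On input $w^{c(b)}$, the entire view of responder $p$ depends on $b$ only through $\nu_p(b)$. Its answer in round $i$ can thus be written as $g_p(i,\nu_p(b))$. Taking $\Theta$ uniform on $I_l$ defines a local law. Its kernel at $b$ is within $\delta$ of $\kappa_{w^{c(b)}}(\cdot|b)$, and so within $2\delta$ of $\kappa_{w'}(\cdot|b)$ for every $w'\in F$. The joint type given by any such $w'$ is within $3\delta$ of this local law, a contradiction.

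### E. Proof of Proposition 5

Fix $k\ge2$ with $\gamma_k\le\epsilon$. Let $\mathcal E$ be the event in the hypothesis. Below, "with high probability" means with probability tending to one as $n\to\infty$, uniformly over policies.

*Step 1: a box of successful runs.* Under $P^*$, the secrets are independent given $\underline X$. Draw $\underline X$, and then $k$ conditionally independent copies $\sigma_e^1,\dots,\sigma_e^k$ of each secret. For each $a\in[k]^d$, run the policy on $\sigma^a=(\sigma_e^{a_e})_e$, with fresh channel noise. Denote the positions, actions and records of this run by $H^a$, $\underline Y^a$ and $\underline{\tilde Y}^a$. Each run has law $P^*$.

Let $\psi=P^*(\mathcal E\mid\underline X,\sigma)$. Conditionally on $\underline X$, Jensen's inequality gives

$$\mathbb E\prod_{c\in[k]}\psi(\sigma_1^c,\sigma_2,\dots,\sigma_d)=\mathbb E\big(\mathbb E[\psi\mid\sigma_2,\dots,\sigma_d]\big)^k\ge(\mathbb E\psi)^k.$$

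Apply the same inequality to this product with $\sigma_2$ replicated, and continue through $\sigma_d$. One more use of Jensen's inequality, over $\underline X$, yields

$$\Pr(\mathcal E\text{ holds in all }k^d\text{ runs})=\mathbb E\prod_a\psi(\sigma^a)\ge\eta^{k^d}.\tag{11}$$

This bound does not depend on $n$.

*Step 2: predicting one run from the others.* Fix $a$, and $T$ with $J\ne\varnothing$. Let $q_i^a$ be the average of $W(\cdot|Y^b_{J,i})$ over all $b\in[k]^d$ with $b_T=a_T$. Let $\hat q_i^a$ be the average over only those $b$ which also have $b_e\ne a_e$ for every $e\notin T$. The omitted indices form a fraction at most $d/k$, so $q_i^a\le\hat q_i^a+d/k$ pointwise. Normalizing the right side gives a law $p_i^a$ with

$$q_i^a\le e^{\gamma_k}p_i^a.\tag{12}$$

Let $\xi$ consist of the copies not used in run $a$. The product law $p^a=\prod_ip_i^a$ is determined by $\sigma_T^a$ and $\xi$. Average it over $\sigma^a_{T\setminus J}$, using the law of these secrets given $\underline X$. The result is a law $\bar p^a$ determined by $(\underline X,H_J^a,\xi)$. Keeping only the true term of this average and using the law of large numbers, we have with high probability

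$$p^a\le\frac{\bar p^a}{P^*(\sigma^a_{T\setminus J}\mid\underline X)}\le e^{n(h(T\setminus J)+\epsilon)}\,\bar p^a.\tag{13}$$

Given $\underline X$, run $a$ is independent of $\xi$. So the law of $\underline{\tilde Y}^a_J$ given $(\underline X,H_J^a,\xi)$ is $P^*(\cdot\mid\underline X,H_J^a)$. By Markov's inequality, with probability at least $1-e^{-n\epsilon}$,

$$\bar p^a(\underline{\tilde Y}_J^a)\le e^{n\epsilon}P^*(\underline{\tilde Y}_J^a\mid\underline X,H_J^a).\tag{14}$$

If run $a$ also satisfies (3), then (12)–(14) give

$$\frac1n\sum_i\log\frac{q_i^a(\tilde Y^a_{J,i})}{Q(\tilde Y^a_{J,i}|X_i)}\le h(T)+(L+3)\epsilon.\tag{15}$$

Given $\underline X$ and all copies of the secrets, the summands in (15) are independent. They are bounded by a constant independent of $n$, because $Q>0$ and $q_i^a\ge k^{-d}W(\cdot|Y^a_{J,i})$. So, with high probability, the left side is within $\epsilon$ of its conditional mean.

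Let $\tau_i$ be the table of all actions in round $i$. Since $Y^a_{j,i}$ depends on $a$ only through $a_{A_j}$, we index this table by pairs $(j,a_{A_j})$. It determines every $q_i^a$. Define

$$\Delta_T(X_i,\tau_i)=k^{-d}\sum_aD\big(q_i^a\,\|\,Q(\cdot|X_i)\big),\qquad\bar R(X_i,\tau_i)=k^{-d}\sum_aR(X_i,Y_i^a).$$

The law $q_i^a$ depends only on $a_T$, and is the average of the laws of $\tilde Y^b_{J,i}$ over $b_T=a_T$. Therefore the conditional mean of the $i$-th summand in (15), averaged over $a$, is $\Delta_T(X_i,\tau_i)$.

There are only finitely many pairs $(a,T)$. So on the event in (11), apart from an event of probability $o(1)$,

$$\frac1n\sum_i\Delta_T(X_i,\tau_i)\le h(T)+(L+4)\epsilon\ \text{ for all }T,\qquad\frac1n\sum_i\bar R(X_i,\tau_i)\ge v.\tag{16}$$

*Step 3: from tables to a plan.* Let $\omega_i=(X_i,(Z^c_{e,i})_{e\in[d],c\in[k]})$. These variables are i.i.d. and independent of all copies of the seeds, including the positions. Condition on those seeds. Entry $(j,a_{A_j})$ of the tables is then computed by a responder who sees only $(\underline Z_e^{a_e})_{e\in A_j}$.

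By Proposition 4, with high probability the joint type of $(\underline\omega,\underline\tau)$ is as close as we wish to a local law. By (11), for some large $n$ this occurs together with (16). The functions $\Delta_T$ and $\bar R$ are fixed and bounded. Hence there is a local law, given by $\Theta$ and functions $g_{j,a_{A_j}}$, under which

$$\mathbb E\Delta_T(X,\tau)\le h(T)+(L+5)\epsilon\ \text{ for all }T,\qquad\mathbb E\bar R(X,\tau)\ge v-\epsilon.$$

Let $U_1,\dots,U_d$ be uniform on $[k]$, independent of each other and of $(\omega,\Theta)$. Set

$$Z_e=Z_e^{U_e},\qquad Y_j=g_{j,U_{A_j}}(\Theta,Z_{A_j}).$$

Then $(X,Z_1,\dots,Z_d)$ has the required law and is independent of $(\Theta,U_1,\dots,U_d)$. This is a plan, and its reward is $\mathbb E\bar R(X,\tau)$.

Given $(\omega,\Theta,U_T)$, the law of $\tilde Y_J$ is the law $q^a$ of the table $\tau$, with $a_T=U_T$. Moreover, $(X,\Theta,Z_T,U_T)$ is a function of $(\omega,\Theta,U_T)$. Convexity of divergence gives $D_T\le\mathbb E\Delta_T(X,\tau)$. The plan violates (2) by at most $(L+5)\epsilon$, so it is $(K+(L+5)\epsilon)$-safe.

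### F. Proofs of Corollaries 1 and 2

*Corollary 1.* Here $L=1$ and $d=2$, and the cheater knows secret $2$. The constraints come from $T=\{1\}$ and $T=\{1,2\}$. Every plan induces a kernel $P_{Y|Z}$.

The conditioning variables in $D_{\{1,2\}}$ determine $Y$, so $D_{\{1,2\}}$ is the left side of (6). By convexity, $D_{\{1\}}$ is at least the left side of (5), with equality when $\Theta$ and $U_1$ are constant. Every kernel can be realized in that way, by taking $U_2$ to be a random map from tips to actions. This proves the formula.

Now let $K=0$. By compactness $\Phi(0+)=\Phi(0)$, so Theorem 1 gives the upper bound. For the lower bound, take a kernel that satisfies (5) and satisfies (6) strictly, and realize it as above. In appendix B we then have $\varphi_{\{1\}}=1$, and (10) becomes

$$\Xi=\frac1{M+1}\Big(1+\frac1{N_2}\sum_{t=0}^n\prod_{i\le t}\varphi_{\{1,2\},i}\Big)\le\frac1{M+1}\Big(1+\sum_{t=0}^\infty\prod_{i\le t}e^{-\rho}\varphi_{\{1,2\},i}\Big).$$

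Here we used $N_2\ge e^{t\rho}$ for $t\le n$, and extended the i.i.d. sequence beyond round $n$. Strictness in (6) means that $\mathbb E\log\varphi_{\{1,2\}}<\rho$. So the series converges almost surely, and its law does not depend on $n$.

Thus $\Xi\to0$ in probability whenever $M\to\infty$, and (9) shows that the kernel's reward is attained. Mixing an optimal kernel with a small amount of a strictly feasible one gives $\liminf R_n^{\rm on}\ge\Phi(0)$.

*Corollary 2.* For the lower bound, take a kernel that satisfies (7). Let each cheater apply it independently, using the variable $U_e$ of its own seed. Let all other auxiliary variables be constant.

Adding the tip to a set $T$ can only increase $D_T$. Once it is added, the evidence is a sum over $j\in J$. The $j$-th term is the second left side of (7) if the seed of cheater $j$ lies in $T$, and the first otherwise. This sum is at most the price of the original set $T$, so the plan is $K$-safe.

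For the upper bound, take a $K$-safe plan, and let $\bar P$ be the average of its $L$ kernels $P_{Y_j|Z}$. This kernel has the same reward as the plan.

Let $T$ consist of all positions and the tip. Its price is $LK+\mathbb H(Z|X)$. Divergence from a product law is at least the sum of the marginal divergences. Together with convexity, this shows that $D_T$ is at least $L$ times the first left side of (7) for $\bar P$.

For $T=[d]$, the evidence is exactly $L$ times the second left side of (7) for $\bar P$, and the price is $LK+L\rho+\mathbb H(Z|X)$. So $\bar P$ satisfies (7) with $K+\mathbb H(Z|X)/L$ in place of $K$.
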